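# A Simpler Proof of Horizon-Free Regret for Stochastic Shortest Path with Linear MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the horizon-free regret guarantee of Chen, Jain, and Luo (2022) for the stochastic shortest path (SSP) problem with a linear MDP. They showed that regret $\tilde O(d^{3.5}B_\star\sqrt K+d^7B_\star^2)$ is attainable over $K$ episodes, where $d$ is the feature dimension and $B_\star$ is the unknown maximum expected cost of the optimal policy. Under the same assumptions, a simpler algorithm attains $\tilde O(dB_\star\sqrt K+d^3B_\star^2)$. Its analysis consists of four short lemmas, and the only probabilistic result it quotes is Ville's inequality. Independently, we shorten the derivation of their computationally efficient bound $\tilde O(\sqrt{d^3B_\star^2T_\star K}+d^3B_\star T_\star)$, where $T_\star$ bounds the expected hitting time of the optimal policy.

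## 1 Introduction

In the stochastic shortest path problem, a learner travels $K$ times from a fixed initial state to a goal state of an unknown Markov decision process (MDP). Its regret is the amount it pays beyond the expected cost of the optimal policy. An episode may consist of very many cheap steps, so one wants a *horizon-free* bound, in which the hitting time $T_\star$ and the minimum cost $c_{\min}$ appear only inside logarithms.

For large state spaces, Vial et al. (2022) proposed studying SSP over a linear MDP. Chen et al. (2022) obtained the first horizon-free bound in that model, using a computationally inefficient algorithm called VA-GOPO. Their proof takes eleven lemmas, besides auxiliary results. It involves:

- confidence sets clipped at many scales, with a peeling argument;
- two total-variance bounds for the learner's value functions;
- a fixed point of a truncated Bellman operator, a doubling estimate of $B_\star$, and an overestimation test;
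- a volume argument for convex bodies.

We show that none of these is needed. There are two results.

- In Section 3, we prove the horizon-free bound $\tilde O(dB_\star\sqrt K+d^3B_\star^2)$, which implies the bound in Theorem 6 of Chen et al. (2022). The leading term matches the $\Omega(dB_\star\sqrt K)$ lower bound that they quote from Min et al. (2022). Like VA-GOPO, the algorithm is inefficient and knows neither $B_\star$ nor $T_\star$. It also does not need $c_{\min}$.
- In Section 4, we recover the efficient bound of their Theorem 3. The argument uses no terminal cost, no tail bound on hitting times, and no count of unsuccessful intervals.

In both cases we prove the guarantee for a different algorithm from theirs. We do not revisit their gap-dependent bounds.

**Techniques.** The main idea is to add up the Bellman residuals over a whole epoch *before* squaring them. There are only $\tilde O(d)$ epochs, so the noise forms a vector of dimension $\tilde O(d)$, which one net argument controls. Two further choices remove the remaining machinery. We penalize the resulting error bound instead of constraining it, so $B_\star$ never has to be estimated. We also telescope the logarithm of the learner's value function instead of the function itself, so its variance never has to be bounded.

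**Related work.** VA-GOPO builds on the confidence sets of Zhang et al. (2021) and Kim et al. (2022). Later variance-aware analyses treat other models: linear mixture SSP (Di et al., 2023), and finite-horizon linear MDPs with homogeneous (Zhang et al., 2024) or inhomogeneous (Zhao et al., 2026) transitions. We know of no other proof of a horizon-free bound for linear SSP.

Several of our ingredients are borrowed. Optimism at the initial state alone appears in Jiang et al. (2017) and Zanette et al. (2020). Squared batch averages of Bellman residuals are used in BiLin-UCB (Du et al., 2021), the closest precursor of our estimator. Combining value and loss in one objective goes back to Kumar and Becker (1982); see also Liu et al. (2023). Determinant doubling is from Abbasi-Yadkori et al. (2011). Telescoping squared values, as in Lemma 2, is standard in SSP (Tarbouriech et al., 2021; Chen et al., 2022).

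Section 4 uses the value iteration of Jin et al. (2020), as Chen et al. (2022) do. It replaces the reduction of Cohen et al. (2021) by a cost perturbation. Such perturbations are a usual remedy for zero costs (Cohen et al., 2020), and Chen and Luo (2022) use a related cost correction in non-stationary SSP.

## 2 Preliminary

The model is that of Chen et al. (2022). It has a state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, costs $c(s,a)\in[c_{\min},1]$, and transition laws $P_{s,a}$ on $\mathcal S\cup\{g\}$.

Steps are numbered consecutively across episodes. At step $t$ the learner plays $a_t$ in state $s_t$, pays $c_t=c(s_t,a_t)$, and observes $s'_t\sim P_{s_t,a_t}$. If $s'_t=g$, an episode is complete and $s_{t+1}=s_{\rm init}$. Otherwise $s_{t+1}=s'_t$. The run stops after $K$ episodes.

**Learning objective.** A policy is proper if it reaches $g$ almost surely from every state, and we assume that one exists. Let $\pi^\star$ be an optimal proper policy. Its expected cost $V^\star$ satisfies $V^\star(g)=0$ and the Bellman equation (Bertsekas and Yu, 2013)
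$$V^\star(s)=\min_aQ^\star(s,a),\qquad Q^\star(s,a)=c(s,a)+P_{s,a}V^\star,$$
where $P_{s,a}V$ denotes the mean of $V$ under $P_{s,a}$. The regret is $R_K=\sum_tc_t-KV^\star(s_{\rm init})$, or $\infty$ if the run never stops.

**Assumption 1 (Linear SSP).** There are known features $\phi(s,a)\in\mathbb R^d$ with $d\ge2$, and unknown $\theta^\star$ and $\mu$, such that
$$c(s,a)=\phi(s,a)^\top\theta^\star,\qquad P_{s,a}=\phi(s,a)^\top\mu.$$
In the Euclidean norm, $\|\phi(s,a)\|\le1$, $\|\theta^\star\|\le\sqrt d$, and $\|\int V\,d\mu\|\le\sqrt d\,\|V\|_\infty$ for all bounded $V$.

**Key parameters and notations.** Let $B_\star=\max_sV^\star(s)$. Let $T_\star=\max_sT^{\pi^\star}(s)$, where $T^{\pi^\star}(s)$ is the expected time that $\pi^\star$ takes to reach $g$ from $s$. As in Chen et al. (2022), we assume $B_\star\ge1$ and $c_{\min}>0$; Remark 1 treats zero costs. For a confidence level $\delta\in(0,1)$, the notation $\tilde O$ hides powers of $\ln(dB_\star K/(c_{\min}\delta))$.

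We write $\phi_t=\phi(s_t,a_t)$, $P_t=P_{s_t,a_t}$, and $\|x\|_\Lambda^2=x^\top\Lambda x$. The expectation $\mathbb E_t$ conditions on the history up to and including $(s_t,a_t)$.

## 3 A Simpler Horizon-Free Algorithm

For $w\in\mathbb R^d$, define
$$V_w(s)=\min_a\phi(s,a)^\top w,\qquad V_w(g)=0,\qquad \nu(w)=\theta^\star+\int V_w\,d\mu-w.$$
The map $w\mapsto V_w(s)$ is $1$-Lipschitz and positively homogeneous, so $|V_w|\le\|w\|$. The vector $\nu(w)$ represents the Bellman error of $w$. By Assumption 1,
$$\phi_t^\top\nu(w)=c_t+P_tV_w-\phi_t^\top w,\qquad \|\nu(w)\|\le2\sqrt d\,(1+\|w\|).\tag{1}$$
The vector $w^\star=\theta^\star+\int V^\star d\mu$ satisfies $V_{w^\star}=V^\star$, $\nu(w^\star)=0$, and $\|w^\star\|\le2\sqrt dB_\star$.

The algorithm divides time into *epochs*, which ignore episode boundaries, and gives each step a weight $f_t\in(0,2]$. Put $\tau=\sqrt K+d$. Let $I_l$ be the set of steps in epoch $l$, let $t_l$ be the first of them, and let $C_l$ be their total cost. With $D_l=C_l+\tau$, summarize the epoch by
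$$x_l=\frac1{\sqrt{D_l}}\sum_{t\in I_l}f_t\phi_t,\qquad y_l(w)=\frac1{\sqrt{D_l}}\sum_{t\in I_l}f_t\big(c_t+V_w(s'_t)-\phi_t^\top w\big),$$
$$q_l(w)=\frac1{D_l}\sum_{t\in I_l}\big(V_w(s'_t)-V_w(s_t)\big)^2.$$
For an epoch in progress, these quantities refer to the steps taken so far.

**Error bound.** By (1), $y_j(w)$ is a noisy measurement of $x_j^\top\nu(w)$. The quantity $q_j(w)$ measures the noise level. Let $\iota_l=5(d+l)\ln(3t_l/\delta)$ and $\Lambda_l=I/\tau+\sum_{j<l}x_jx_j^\top$. Define
$$\sigma_l(w)=4\sqrt{\iota_l\max_{j<l}q_j(w)}+\frac{8\iota_l(1+\|w\|)}{\sqrt\tau},\qquad \rho_l(w)=\Big(\sum_{j<l}y_j(w)^2\Big)^{1/2}+2\sigma_l(w),$$
where an empty maximum is $0$.

The first two lemmas say that $\rho_l$ bounds the error of every $w$ and is small at $w^\star$. Throughout, $\kappa_l=\ln(3l^2/\delta)\ge1$. All lemmas of this section are proved in Appendix A.

**Lemma 1.** *With probability at least $1-\delta$, for all epochs $l$ and all $w\in\mathbb R^d$, we have $\|\nu(w)\|_{\Lambda_l}\le\rho_l(w)$ and $\rho_l(w^\star)\le3\sigma_l(w^\star)$.*

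**Lemma 2.** *With probability at least $1-\delta$, every completed epoch $l$ has $q_l(w^\star)\le4B_\star+18\kappa_lB_\star^2/\tau$.*

**Update condition.** The learner chooses $w$ by trading its predicted cost against its error bound. It keeps this choice until the epoch yields a substantially new measurement.

> **Algorithm 1.** For epochs $l=1,2,\dots$, until $K$ episodes are complete:
>
> 1. Let $w_l$ minimize, over $\mathbb R^d$,
> $$J_l(w)=\tau\,|V_w(s_{\rm init})|+2\|w\|+2\rho_l(w)^2.$$
> 2. At each step, play $a_t\in\arg\min_a\phi(s_t,a)^\top w_l$ and set $f_t=\big(1+V_{w_l}(s_t)/J_l(w_l)\big)^{-1}$.
> 3. End the epoch after the first step at which $\|x_l\|_{\Lambda_l^{-1}}>1$.

The function $J_l$ is positive, continuous, and at least $2\|w\|$. Hence a minimizer exists, $|V_{w_l}|\le J_l(w_l)/2$, and $f_t\in[2/3,2]$. Ties are broken lexicographically. The algorithm uses features only at visited states.

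**Lemma 3.** *We always have $\|x_l\|_{\Lambda_l^{-1}}\le3$. At most $1+d\log_2(1+4T^2)$ epochs begin during the first $T$ steps.*

**Regret guarantee.** The last lemma explains the objective: up to a fixed charge per epoch, the learner pays at most $J_l(w_l)/\tau$ per episode. Let $n_l$ be the number of steps $t\in I_l$ with $s'_t=g$.

**Lemma 4.** *With probability at least $1-\delta$, the following holds after every step of every epoch $l$. If $\|\nu(w_l)\|_{\Lambda_l}\le\rho_l(w_l)$, then*
$$C_l\le(n_l/\tau+10\kappa_l)\,J_l(w_l)+\tau.$$

**Theorem 1.** *With probability at least $1-3\delta$, Algorithm 1 completes all $K$ episodes and has regret*
$$R_K=\tilde O\big(dB_\star\sqrt K+d^3B_\star^2\big).$$

*Proof.* Work on the events of Lemmas 1, 2, and 4. Take any finite $T$ not exceeding the length of the run, and put $\lambda=\ln(3T/\delta)$. By Lemma 3, the first $T$ steps meet $L=O(d\lambda)$ epochs. These epochs have $\iota_l=O(d\lambda^2)$ and $\kappa_l\le2\lambda$.

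Lemmas 1 and 2, with $\|w^\star\|\le2\sqrt dB_\star$, give for all $l\le L$
$$J_l(w_l)\le J_l(w^\star)\le\tau V^\star(s_{\rm init})+E,\qquad E=O\big(\lambda^4(dB_\star+d^3B_\star^2/\tau)\big).$$
Sum Lemma 4 over the epochs. Since $\sum_ln_l\le K$, and both $K/\tau$ and $d$ are at most $\tau$,
$$\begin{aligned}\sum_{t\le T}c_t&\le(K/\tau+20\lambda L)\big(\tau V^\star(s_{\rm init})+E\big)+L\tau\\&\le KV^\star(s_{\rm init})+O\big(\lambda^2\tau(E+dB_\star)\big)\\&\le KV^\star(s_{\rm init})+O\big(\lambda^6(dB_\star\sqrt K+d^3B_\star^2)\big).\end{aligned}$$
The left side is at least $c_{\min}T$, while $\lambda^6=O(\sqrt{T/\delta})$. So $T$ is at most a fixed polynomial in $d$, $B_\star$, $K$, $1/c_{\min}$, and $1/\delta$. The run is therefore finite, and taking $T$ to be its length proves the theorem. ∎

**Remark 1.** If $c_{\min}=0$, perturb the costs as in Appendix A of Chen et al. (2022). For $\epsilon\in(0,1)$, the cost $c+\epsilon(1-c)$ lies in $[\epsilon,1]$ and satisfies Assumption 1 with parameter $(1-\epsilon)\theta^\star+\epsilon\int d\mu$. Running Algorithm 1 on it gives Theorem 1 with $c_{\min}$ replaced by $\epsilon$ and $B_\star$ by $B_\star+\epsilon T_\star$, plus the same additive term $\epsilon T_\star K$ as in their paper.

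## 4 An Efficient Algorithm for Linear SSP

This section is independent of Section 3. As in Theorem 3 of Chen et al. (2022), $B_\star$ and $T_\star$ are now known. The idea is to plan as if every step cost an extra $\epsilon$. This raises the cost of $\pi^\star$ by at most $\epsilon T_\star$ per episode. In return, the analysis gains a term $-\epsilon T$, which absorbs all errors of order $\sqrt T$.

For a sufficiently large absolute constant $b$, set
$$H=\Big\lceil4T_\star+\sqrt{T_\star K/d^3}\Big\rceil,\qquad \epsilon=\frac{4B_\star}H,\qquad \beta_t=b\,dB_\star\sqrt{\ln(2dB_\star t/\delta)}.$$
Let $\Sigma_t=I+\sum_{i<t}\phi_i\phi_i^\top$, and let $[\cdot]_{[0,2B_\star]}$ denote projection onto $[0,2B_\star]$.

> **Algorithm 2.** For an epoch beginning at step $t_l$:
>
> 1. Set $V^0=0$. For $h=1,\dots,H$, set $V^h(g)=0$ and
> $$w^h=\Sigma_{t_l}^{-1}\sum_{i<t_l}\phi_i\big(c_i+V^{h-1}(s'_i)\big),$$
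> $$Q^h(s,a)=\epsilon+\phi(s,a)^\top w^h-\beta_{t_l}\|\phi(s,a)\|_{\Sigma_{t_l}^{-1}},\qquad V^h(s)=\big[\min_aQ^h(s,a)\big]_{[0,2B_\star]}.$$
> 2. Start a counter at $h=H$. At each step, play $a_t\in\arg\min_aQ^h(s_t,a)$ and decrease $h$ by one. Reset $h$ to $H$ when it reaches $0$ or an episode ends.
> 3. Let $u_t=\|\phi_t\|_{\Sigma_{t_l}^{-1}}$. End the epoch once the sum of $u_t^2$ over its steps exceeds $1$.

The value functions are evaluated only at visited states, so $T$ steps take time polynomial in $d$, $|\mathcal A|$, $H$, and $T$. We use the standard least-squares estimate, proved in Appendix B.

**Lemma 5.** *With probability at least $1-\delta$, in every epoch $l$ and for all $h,s,a$,*
$$0\le c(s,a)+\epsilon+P_{s,a}V^{h-1}-Q^h(s,a)\le2\beta_{t_l}\|\phi(s,a)\|_{\Sigma_{t_l}^{-1}}.$$

**Theorem 2.** *With probability at least $1-2\delta$, Algorithm 2 completes all $K$ episodes and has regret*
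$$R_K=\tilde O\Big(\sqrt{d^3B_\star^2T_\star K}+d^3B_\star T_\star\Big).$$

*Proof.* The function $U=V^\star+\epsilon T^{\pi^\star}$ takes values in $[0,2B_\star]$ and satisfies $U(s)=c(s,\pi^\star(s))+\epsilon+P_{s,\pi^\star(s)}U$. Induction on $h$, using the first inequality of Lemma 5, gives $\min_aQ^h(s,a)\le V^h(s)\le U(s)$. The second inequality then shows that, at a step $t\le T$ with counter $h$,
$$c_t+\epsilon\le\big[V^h(s_t)-V^{h-1}(s'_t)\big]+\big[V^{h-1}(s'_t)-P_tV^{h-1}\big]+2\beta_Tu_t.$$
Sum this over the first $T$ steps of the run, and let $L$ be the number of epochs they meet.

- The first bracket telescopes between resets of the counter. A stretch that begins an episode contributes at most $U(s_{\rm init})$. There are at most $L+T/H$ other stretches, each contributing at most $2B_\star$.
- The second bracket sums to $O(B_\star\sqrt{T\ln(2T/\delta)})$ for all $T$ with probability at least $1-\delta$, by Azuma's inequality and a union bound.
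- Each epoch has $\sum u_t^2\le2$, so $\sum_{t\le T}u_t\le\sqrt{2LT}$. Each completed epoch at least doubles $\det\Sigma_t$, because $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Hence $L\le1+d\log_2T$.

Now use $2B_\star/H=\epsilon/2$ and $L\le\sqrt{LT}$. For some $\gamma=O(d^{1.5}B_\star\ln(2dB_\star T/\delta))$,
$$\sum_{t\le T}c_t-KV^\star(s_{\rm init})\le\epsilon T_\star K+\gamma\sqrt T-\frac{\epsilon T}2\le\epsilon T_\star K+\frac{\gamma^2}\epsilon-\frac{\epsilon T}4.$$
The left side is at least $-KB_\star$. So $T$ is polynomially bounded in $d,B_\star,T_\star,K,1/\delta$, and the run is finite. Taking $T$ to be its length and substituting $\epsilon=4B_\star/H$ gives the claim. ∎

## 5 Conclusion

Horizon-free regret for linear SSP follows from one aggregated Bellman residual per epoch and one supermartingale inequality. The same argument lowers the leading dependence on the dimension from $d^{3.5}$ to $d$. Algorithm 1 still minimizes a nonconvex function, and we do not know whether its bound can be attained in polynomial time.

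## A Omitted Details for Section 3

**Notations.** Put $\Delta_t(w)=V_w(s'_t)-V_w(s_t)$ and
$$\xi_t(w)=\Delta_t(w)-\mathbb E_t\Delta_t(w)=V_w(s'_t)-P_tV_w.$$
Both are $2$-Lipschitz and positively homogeneous in $w$. The epoch containing step $t$, its vector $w_l$, and the weight $f_t$ are all determined before $s'_t$ is drawn. When applying Lemma 6 (Appendix C), we set $Z_t=0$ at all steps where it is not specified.

### A.1 Proof of Lemma 1

Define $z(w)\in\mathbb R^{l-1}$ by
$$z_j(w)=y_j(w)-x_j^\top\nu(w)=\frac1{\sqrt{D_j}}\sum_{i\in I_j}f_i\xi_i(w),$$
where the second equality is (1). It suffices to prove $\|z(w)\|\le\sigma_l(w)$. Indeed, (1) also gives $\|\nu(w)\|/\sqrt\tau\le\sigma_l(w)$, so
$$\|\nu(w)\|_{\Lambda_l}\le\frac{\|\nu(w)\|}{\sqrt\tau}+\Big(\sum_{j<l}y_j(w)^2\Big)^{1/2}+\|z(w)\|\le\rho_l(w).$$
The second claim follows because $y_j(w^\star)=z_j(w^\star)$.

Fix integers $2\le l\le t$; the case $l=1$ is trivial. For $u\in[-\frac18,\frac18]^{l-1}$ and $\|w\|\le1$, let
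$$G(u,w)=\sum_{j<l}\ \sum_{i\in I_j,\ i<t}\big(u_jf_i\xi_i(w)-4u_j^2\Delta_i(w)^2\big).$$
For fixed $(u,w)$, apply (4) with $Z_i=u_jf_i\Delta_i(w)\in[-\frac12,\frac12]$ for $i\in I_j$ and $j<l$. It gives $G(u,w)\le\ln(1/\delta')$ with probability at least $1-\delta'$.

Each summand of $G$ is $8$-Lipschitz in $u_j$ and $1$-Lipschitz in $w$. Take $1/t$-nets of the cube (in the sup norm) and of the ball. Their product has at most $(3t)^{d+l}$ points, and rounding to it changes $G$ by at most $9$. Choose $\delta'=\delta(3t)^{-(d+l+3)}$ and take a union bound over the net and over all $l\le t$. With probability at least $1-\delta$, for all $l,t,u,w$,
$$G(u,w)\le(d+l+12)\ln(3t/\delta)\le5(d+l)\ln(3t/\delta).$$

Now take $t=t_l$ and $\|w\|=1$. Write $z=z(w)$, which we may assume is nonzero, and $q=\max_{j<l}q_j(w)$. Choose
$$u_j=\frac{\alpha z_j}{\|z\|\sqrt{D_j}},\qquad \frac1\alpha=2\sqrt{q/\iota_l}+\frac8{\sqrt\tau}.$$
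Since $D_j\ge\tau$, we have $|u_j|\le1/8$. Therefore $\alpha\|z\|-4\alpha^2q\le G(u,w)\le\iota_l$, which gives
$$\|z\|\le4\alpha q+\frac{\iota_l}\alpha\le4\sqrt{\iota_lq}+\frac{8\iota_l\|w\|}{\sqrt\tau}.$$
The two ends of this inequality are positively homogeneous in $w$, so it extends to all of $\mathbb R^d$. The right end is at most $\sigma_l(w)$. ∎

### A.2 Proof of Lemma 2

Write $\Delta_t=\Delta_t(w^\star)$ and $S=\sum_{t\in I_l}\Delta_t^2$. The Bellman equation gives $-\mathbb E_t\Delta_t\le c_t$. Apply (4) with failure probability $\delta/(3l^2)$ and
$$Z_t=-\frac{V^\star(s_t)\Delta_t}{4B_\star^2}\in\Big[-\frac14,\frac14\Big]\qquad(t\in I_l).$$
After multiplying by $4B_\star^2$, we get
$$-\sum_{t\in I_l}V^\star(s_t)\Delta_t\le B_\star C_l+S/4+4\kappa_lB_\star^2.$$
Next, $\Delta_t^2=V^\star(s'_t)^2-V^\star(s_t)^2-2V^\star(s_t)\Delta_t$. Since $0\le V^\star(s'_t)\le V^\star(s_{t+1})$, the differences of squares sum to at most $B_\star^2$. Thus
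$$S\le B_\star^2+2B_\star C_l+S/2+8\kappa_lB_\star^2,$$
and so $S\le4B_\star C_l+18\kappa_lB_\star^2$. Divide by $D_l=C_l+\tau$ and take a union bound over $l$. ∎

### A.3 Proof of Lemma 3

Before each step of epoch $l$, the vector $\sum f_t\phi_t$ has $\Lambda_l^{-1}$-norm at most $\sqrt{D_l}$. The step increases this norm by at most $2\sqrt\tau\le2\sqrt{D_l}$ and does not decrease $D_l$. This proves the first claim.

A completed epoch satisfies
$$\det\Lambda_{l+1}=\big(1+\|x_l\|^2_{\Lambda_l^{-1}}\big)\det\Lambda_l\ge2\det\Lambda_l.$$
If epoch $L$ begins by step $T$, then $\tau\sum_{j<L}\|x_j\|^2\le4\sum_{j<L}|I_j|^2\le4T^2$. Hence $2^{L-1}\le\det(\tau\Lambda_L)\le(1+4T^2)^d$. ∎

### A.4 Proof of Lemma 4

Write $V=V_{w_l}$, $\nu=\nu(w_l)$, $\rho=\rho_l(w_l)$, $v=|V(s_{\rm init})|$, and $p=\|w_l\|+\rho^2$. Then $J:=J_l(w_l)=\tau v+2p$. Define the potential
$$\Psi(s)=\ln\big(1+V(s)/J\big)\in\big[\ln\tfrac12,\ln\tfrac32\big].$$

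For $t\in I_l$, let $Z_t=f_t\Delta_t(w_l)/J$. By the choice of $f_t$, we have $1+Z_t=(J+V(s'_t))/(J+V(s_t))$. The action is greedy, so $V(s_t)=\phi_t^\top w_l$. Together with (1), these facts give
$$\ln(1+Z_t)=\Psi(s'_t)-\Psi(s_t),\qquad \mathbb E_tZ_t=f_t(\phi_t^\top\nu-c_t)/J.$$
Apply (3) with failure probability $\delta/(3l^2)$ and take a union bound over $l$. After every step of every epoch,
$$\sum_{t\in I_l}f_tc_t\le\sqrt{D_l}\,x_l^\top\nu+J\sum_{t\in I_l}\big(\Psi(s_t)-\Psi(s'_t)\big)+\kappa_lJ.\tag{2}$$
We bound the three main terms in turn.

- Since $f_t\ge1-\|w_l\|/J$, the left side is at least $(1-\|w_l\|/J)D_l-\tau$.
- By Lemma 3 and the hypothesis, $\sqrt{D_l}\,x_l^\top\nu\le3\rho\sqrt{D_l}\le\rho^2D_l/J+9J/4$.
- The sum of potentials telescopes except at the $n_l$ restarts. Each restart adds $\Psi(s_{\rm init})-\Psi(g)\le v/J$, so the sum is at most $\ln3+n_lv/J$.

Substituting into (2), and using $9/4+\ln3\le4\kappa_l$, we obtain
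$$(1-p/J)D_l\le n_lv+5\kappa_lJ+\tau.$$
Because $p/J\le1/2$, we have $(1-p/J)^{-1}\le1+2p/J\le2$. Because $v/J\le1/\tau$, we have $v(1+2p/J)\le v+2p/\tau=J/\tau$. Therefore $D_l\le n_lJ/\tau+10\kappa_lJ+2\tau$, and subtracting $\tau$ finishes the proof. ∎

## B Omitted Details for Section 4

### B.1 Proof of Lemma 5

This is the covering argument of Jin et al. (2020). Fix $t$. In an epoch beginning at step $t$, each $V^{h-1}$ is either zero or, on $\mathcal S$, of the form
$$s\mapsto\Big[\min_a\big(\epsilon+\phi(s,a)^\top w-\|M\phi(s,a)\|\big)\Big]_{[0,2B_\star]},\qquad \|w\|\le3B_\star t,\quad \|M\|_F\le\sqrt d\,\beta_t.$$
This expression is $1$-Lipschitz in each of $w$ and $M$. So the class has a $1/t$-net in the sup norm, of size $N_t$ with $\ln N_t=O(d^2\ln(2bdB_\star t/\delta))$.

For fixed $V$ in the class, $\xi_i(V)=V(s'_i)-P_iV$ is conditionally centered and lies in an interval of length $2B_\star$. It is therefore conditionally $B_\star$-sub-Gaussian. Apply Lemma 7 to each net point with failure probability $\delta/(2t^2N_t)$, and use $\det\Sigma_t\le t^d$. With probability at least $1-\delta$, for all $t$ and all $V$ in the class,
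$$\Big\|\sum_{i<t}\phi_i\xi_i(V)\Big\|_{\Sigma_t^{-1}}=O\Big(dB_\star\sqrt{\ln(2bdB_\star t/\delta)}\Big),$$
since rounding $V$ to the net changes the left side by at most $2$.

Let $\tilde w=\theta^\star+\int V^{h-1}d\mu$, so that $\|\tilde w\|\le3\sqrt dB_\star$. Then
$$\Sigma_t(w^h-\tilde w)=\sum_{i<t}\phi_i\xi_i(V^{h-1})-\tilde w.$$
Thus $\|w^h-\tilde w\|_{\Sigma_t}\le\beta_t$ when $b$ is a large enough absolute constant. Since $\phi(s,a)^\top\tilde w=c(s,a)+P_{s,a}V^{h-1}$, the Cauchy–Schwarz inequality gives both claims. ∎

## C Auxiliary Lemmas

The first lemma is standard. Its second part uses the logarithmic inequality familiar from Cesa-Bianchi et al. (2007).

**Lemma 6.** *Let $Z_t>-1$ be bounded random variables, each determined by the history through $s'_t$. With probability at least $1-\delta$, for all $n$,*
$$\sum_{t\le n}\ln(1+Z_t)\le\sum_{t\le n}\mathbb E_tZ_t+\ln\frac1\delta.\tag{3}$$
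*If all $Z_t\ge-1/2$, then on the same event*
$$\sum_{t\le n}(Z_t-\mathbb E_tZ_t)\le\sum_{t\le n}Z_t^2+\ln\frac1\delta.\tag{4}$$

*Proof.* Since $1+x\le e^x$, the product $\prod_{t\le n}(1+Z_t)e^{-\mathbb E_tZ_t}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, such a process ever exceeds $1/\delta$ with probability at most $\delta$. This is (3). For (4), use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$. ∎

The second lemma is used only for Theorem 2.

**Lemma 7** (Abbasi-Yadkori et al., 2011, Theorem 1). *Let $\phi_i\in\mathbb R^d$ be predictable, let $\xi_i$ be adapted and conditionally $R$-sub-Gaussian, and let $\Sigma_t=I+\sum_{i<t}\phi_i\phi_i^\top$. With probability at least $1-\delta$, for all $t$,*
$$\Big\|\sum_{i<t}\phi_i\xi_i\Big\|_{\Sigma_t^{-1}}^2\le2R^2\ln\frac{\sqrt{\det\Sigma_t}}\delta.$$
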